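# A Short Proof of Ball Convergence for a Family of Newton–Traub-like Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regmi, Argyros, Argyros and George obtained a convergence ball, error bounds and a uniqueness ball for a family of three-step methods in Banach spaces. They assume an invertible derivative at the solution and generalized Lipschitz conditions on the derivative and on a divided difference. We give a shorter proof of their theorem, with the same radius and error functions. The three error bounds and the uniqueness statement all follow from one mean value inequality, and only the two operators that the method inverts are inverted in the proof. A direct treatment of the last substep also gives a simpler bound that never exceeds the original one.

**Keywords:** Banach space; divided difference; ball convergence; mean value inequality

## 1. Introduction

Let $\mathscr B_1,\mathscr B_2$ be nonzero Banach spaces, let $T\subseteq\mathscr B_1$ be open and convex, and let $F:T\to\mathscr B_2$ be continuously Fréchet differentiable. To approximate a solution $\xi$ of

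$$F(x)=0,\tag{1}$$

consider the iteration

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-A_n^{-1}F(y_n),\qquad A_n=[w(x_n),y_n;F],\\
x_{n+1}&=z_n-A_n^{-1}F(z_n).
\end{aligned}\tag{2}$$

Here $w:T\to T$ is given, and the first-order divided difference $[\cdot,\cdot;F]$ takes values in the bounded linear operators from $\mathscr B_1$ to $\mathscr B_2$.

Chicharro, Cordero, Garrido and Torregrosa [2] studied (2) in Euclidean space for a two-parameter choice of $w$, and obtained order six by Taylor expansion. Regmi, Argyros, Argyros and George [1, Theorem 1] proved ball convergence in Banach spaces without using derivatives beyond the first. General frameworks for three-step schemes, under their own conditions, appear in [3,4]. We know of no other proof of the theorem of [1] with its particular radius and error functions.

The proof in [1] writes each of the last two substeps as a Newton step plus a correction, and it proves uniqueness by inverting an averaged derivative. It thus inverts five operators: $F'(x_n)$, $F'(y_n)$, $F'(z_n)$, $A_n$ and that average. We invert only $F'(x_n)$ and $A_n$, and derive all the estimates from the single inequality (9) below.

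The main saving is in the last substep. The hypotheses already compare $A_n$ with $F'$ along the whole segment from $\xi$ to $z_n$, so no Newton step at $z_n$ is needed. One application of (9) gives a one-term bound, which is dominated by the two-term bound of [1].

The tools are classical. The mean value inequality and the Neumann series underlie the local theory of Newton-like and inexact Newton methods [5–7], and the direct uniqueness argument follows Wang [8]. Our first substep is the usual Newton estimate. Our second uses the decomposition of [1], cleared of the inverse of $F'(y_n)$.

Section 2 contains the theorem and its proof, Section 3 an example, and Section 4 the conclusions.

## 2. Convergence Analysis of Method (2)

Let $\varphi_0,\varphi,\varphi_1,\varphi_3,\varphi_5$ be functions of one nonnegative variable, and $\varphi_2,\varphi_4$ functions of two. They are continuous, nonnegative and nondecreasing in each variable, and $\varphi_0(0)=\varphi(0)=\varphi_5(0)=0$. As is tacit in [1], their domains contain the arguments at which they are evaluated. Put

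$$p(t)=\int_0^1\varphi((1-\tau)t)\,d\tau,\qquad m(t)=\int_0^1\varphi_3(\tau t)\,d\tau .$$

Define the following in succession, where $s,b,\lambda$ depend on $t$:

$$\begin{aligned}
g_1(t)&=\frac{p(t)}{1-\varphi_0(t)},\qquad s=g_1(t)t,\qquad b=\varphi_2(\varphi_5(t),s),\\
g_2(t)&=\left(p(s)+\frac{\varphi_1(\varphi_5(t)+s)\,m(s)}{1-b}\right)\frac{g_1(t)}{1-\varphi_0(s)},\qquad \lambda=g_2(t)t,\\
h(t)&=\frac{\varphi_4(\varphi_5(t)+\lambda,\,s+\lambda)}{1-b}\,g_2(t),\\
g_3(t)&=\frac{p(\lambda)g_2(t)+m(\lambda)h(t)}{1-\varphi_0(\lambda)}.
\end{aligned}\tag{3}$$

The functions $g_1,g_2,g_3$ are exactly those of [1]. Everything in (3) is nonnegative and nondecreasing as long as the denominators are positive.

Let $\rho>0$ be any number such that

$$\max\{\varphi_0(t),\ \varphi_0(s),\ \varphi_0(\lambda),\ b,\ g_1(t),\ g_2(t),\ g_3(t)\}<1\qquad(0\le t<\rho).\tag{4}$$

The radius of [1] is the first positive $t$ at which one of these nondecreasing quantities equals $1$, so it satisfies (4).

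Write $S=S(\xi,\rho)$ for the open ball and $\Gamma=F'(\xi)^{-1}$. The conditions (A) are as follows, with $w=w(x)$.

**(a₁)** $\xi\in T$, $F(\xi)=0$, and $F'(\xi)$ has a bounded inverse.

**(a₂)** $\|\Gamma(F'(x)-F'(\xi))\|\le\varphi_0(\|x-\xi\|)$ for $x\in T$.

**(a₃)** $\|\Gamma(F'(y)-F'(x))\|\le\varphi(\|y-x\|)$ for $x,y\in S$.

**(a₄)** For $x,y\in S$,

$$\begin{aligned}
\|\Gamma([w,y;F]-F'(y))\|&\le\varphi_1(\|w-y\|),\\
\|\Gamma([w,y;F]-F'(\xi))\|&\le\varphi_2(\|w-\xi\|,\|y-\xi\|),\\
\|\Gamma F'(x)\|&\le\varphi_3(\|x-\xi\|),\\
\|w-\xi\|&\le\varphi_5(\|x-\xi\|).
\end{aligned}$$

**(a₅)** $\|\Gamma([w,y;F]-F'(z))\|\le\varphi_4(\|w-z\|,\|y-z\|)$ for $x,y,z\in S$.

**(a₆)** $S\subseteq T$, and (4) holds.

**(a₇)** $\int_0^1\varphi_0(\tau\bar\rho)\,d\tau<1$ for some $\bar\rho\ge\rho$. Set $T_3=T\cap\overline S(\xi,\bar\rho)$.

In [1], conditions (a₃)–(a₅) are imposed on the part of $T$ inside balls of radius at least $\rho$. The ball in (a₅) is printed there with centre $x_0$, evidently a misprint for $\xi$. Nothing is lost by this reading: the conditions are imposed before $x_0\in S\setminus\{\xi\}$ is chosen, and any finitely many points of $S$ lie in the printed ball when $x_0$ is close enough to $\xi$. See also Remark 1(b).

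**Theorem 1.** *Under conditions (A), for every $x_0\in S$ the iteration (2) is well defined, stays in $S$ and converges to $\xi$. With $e_n=\|x_n-\xi\|$,*

$$\|y_n-\xi\|\le g_1(e_n)e_n\le e_n<\rho,\tag{5}$$

$$\|z_n-\xi\|\le g_2(e_n)e_n\le e_n,\tag{6}$$

$$\|x_{n+1}-\xi\|\le h(e_n)e_n\le g_3(e_n)e_n\le e_n.\tag{7}$$

*Moreover, $\xi$ is the only solution of (1) in $T_3$.*

**Proof.** Translate $\xi$ to the origin and multiply $F$ and its divided difference by $\Gamma$. This preserves (2) and (A), so we may assume $\xi=0$ and $F'(0)=I$.

Let $L$ be any bounded operator on $\mathscr B_1$. If $\|L-I\|\le c<1$, the triangle inequality gives

$$(1-c)\|v\|\le\|Lv\|\qquad(v\in\mathscr B_1),\tag{8}$$

and $L$ is invertible by the Neumann series. Also, $F(u)=\int_0^1F'(\tau u)u\,d\tau$, so for every $L$

$$\|Lu-F(u)\|\le\|u\|\int_0^1\|L-F'(\tau u)\|\,d\tau\qquad(u\in T).\tag{9}$$

Suppose $x=x_n\in S$. Put $t=\|x\|$ and drop the index $n$.

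*First substep.* By (a₂), $F'(x)$ is invertible. By (8), and by (9) with $L=F'(x)$ and (a₃),

$$(1-\varphi_0(t))\|y\|\le\|F'(x)y\|=\|F'(x)x-F(x)\|\le p(t)t .$$

Thus $\|y\|\le s\le t$, which is (5). Now (a₄) gives $\|A-I\|\le b<1$, so $A$ is invertible and $\|A^{-1}\|\le1/(1-b)$.

*Second substep.* We have $F'(y)z=\big(F'(y)y-F(y)\big)+\big(A-F'(y)\big)A^{-1}F(y)$. Use (8), and then (9) with $L=F'(y)$ and with $L=0$. By (a₂)–(a₄),

$$(1-\varphi_0(s))\|z\|\le p(s)s+\frac{\varphi_1(\varphi_5(t)+s)\,m(s)s}{1-b}.$$

Thus $\|z\|\le\lambda\le t$, which is (6).

*Third substep.* Use (8), and then (9) with $L=A$. Since (a₅) holds at every point $\tau z$ with $0\le\tau\le1$,

$$(1-b)\|x_{n+1}\|\le\|Ax_{n+1}\|=\|Az-F(z)\|\le\varphi_4(\varphi_5(t)+\lambda,s+\lambda)\,\lambda .$$

Thus $\|x_{n+1}\|\le h(t)t$. Since $m(\lambda)\ge\varphi_3(0)\ge\|I\|=1$, definition (3) gives $h(t)\le g_3(t)$. This proves (7), and $x_{n+1}\in S$.

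By induction, (5)–(7) hold for all $n$. As $h$ is nondecreasing and $h(e_0)<1$, we get $e_n\le h(e_0)^ne_0\to0$.

*Uniqueness.* If $\eta\in T_3$ and $F(\eta)=0$, then (9) with $L=I$ and (a₂) give $\|\eta\|\le\|\eta\|\int_0^1\varphi_0(\tau\bar\rho)\,d\tau$. By (a₇), $\eta=0$. $\square$

**Remark 1.**

**(a)** The function $g_3$ enters only to recover the bound of [1]. Suppose that (4) is weakened to

$$\max\{\varphi_0(t),\ b,\ g_1(t),\ g_2(t),\ h(t)\}<1\qquad(0\le t<\rho),$$

and that the other conditions hold for this $\rho$. Then $\varphi_0(s)\le\varphi_0(t)<1$, and the same proof applies. All conclusions remain valid, with (7) replaced by $e_{n+1}\le h(e_n)e_n\le e_n$.

**(b)** The argument in [1] uses (a₅) only at the iterates $(x_n,y_n,z_n)$. The conclusions of [1] follow from our proof even if only this much is assumed. Indeed, the second-substep estimate, with $z,x_{n+1}$ in place of $y,z$, reads

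$$(1-\varphi_0(\lambda))\|x_{n+1}\|\le p(\lambda)\lambda+\frac{\varphi_4(\varphi_5(t)+\lambda,s+\lambda)\,m(\lambda)\lambda}{1-b}.$$

This says $e_{n+1}\le g_3(e_n)e_n$, and hence $e_n\le g_3(e_0)^ne_0\to0$.

## 3. Numerical Example

**Example 1.** We take the operator of [1, Example 1],

$$F(\psi)(r)=\psi(r)-5\int_0^1 r\tau\,\psi(\tau)^3\,d\tau,$$

on the open unit ball of $C[0,1]$, with $\xi=0$. We choose $w(x)=x$ and $[x,y;F]=\int_0^1F'(y+\tau(x-y))\,d\tau$.

Here $F'(0)=I$, $\|F'(\psi)-I\|\le7.5\|\psi\|$ and $\|F'(\psi)-F'(\chi)\|\le15\|\psi-\chi\|$. So we may take

$$\varphi_0(t)=\varphi_1(t)=7.5t,\quad\varphi(t)=15t,\quad\varphi_3(t)=1+7.5t,\quad\varphi_5(t)=t,$$

$$\varphi_2(t,t')=3.75(t+t'),\qquad\varphi_4(t,t')=7.5(t+t').$$

Then $b=g_1(t)/2$, and (3) gives the following values, rounded to three decimals.

| $t$ | $g_1(t)$ | $g_2(t)$ | $h(t)$ | $g_3(t)$ |
|---|---|---|---|---|
| 0.040 | 0.429 | 0.349 | 0.283 | 0.373 |
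| 0.045 | 0.509 | 0.562 | 0.671 | 1.039 |
| 0.047 | 0.544 | 0.682 | 0.960 | 1.631 |

For these majorants the radius of [1] lies between $0.040$ and $0.045$, while Remark 1(a) permits $\rho=0.047$.

## 4. Conclusions

Under conditions (A), the theorem of [1] follows from the Neumann series and the mean value inequality (9), applied with $L=F'(x_n)$, $F'(y_n)$, $0$, $A_n$ and $I$. The inverses of $F'(y_n)$, $F'(z_n)$ and the averaged derivative are unnecessary. So is the comparison of the last substep with a Newton step, and omitting it replaces $g_3$ by the simpler function $h\le g_3$.
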